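# SHARP LOGARITHMIC STABILITY OF THE NEWTON-SECANT-TYPE METHOD FOR NONDIFFERENTIABLE CONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inclusion $f(x)+f_1(x)\in C$, with $f$ differentiable, $f_1$ Lipschitz and $C$ a closed convex cone, can be solved by taking least-norm solutions of linearized inclusions. We determine how far errors of size $\delta$ can move the limit of this method. Suppose that the space of unknowns is uniformly convex of power type $p$, that the linearizations are Lipschitz and consistent with $f'$, and that their regularity constant times the Lipschitz constant of $f_1$ is less than one. If the exact iterates converge with linear rate $r$, then the limit moves by

$$O\big((\ln(1/\delta))^{-\gamma}\big),\qquad \gamma=\ln(1/r)/\ln p.$$

For every $r\in(0,1)$ and $p\ge2$, this order is attained by a problem with two unknowns. Thus $m$ digits of the limit can require exponentially many digits of the data. For $p=2$, the exponent cannot be increased even for three ordinary inequalities. For affine $f$ on Euclidean spaces, a finite-dimensional cone guarantees Hölder dependence on the starting point if and only if it is polyhedral.

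2020 Mathematics Subject Classification: 49J53, 47H04, 65J15, 65G50, 90C31.

Keywords: Cone inclusion; Least-norm step; Normed convex process; Inexact iteration; Modulus of continuity.

## 1. Introduction

Let $B_1,B_2$ be real Banach spaces and let $C\subset B_2$ be a nonempty closed convex cone. We study the inclusion

$$F(x):=f(x)+f_1(x)\in C,\tag{1.1}$$

where $f$ is Fréchet differentiable and $f_1$ need not be. Argyros, John and Jayaraman [2] solve it by the Newton-Secant-type method

$$x_{n+1}=\operatorname{argmin}\{\|x-x_n\|: F(x_n)+A(x_{n-1},x_n)(x-x_n)\in C\},\tag{1.2}$$

where $A$ approximates $f'$. This extends methods of Robinson [12] and Piétrus [11]. The conclusion of [2] is an estimate $\|x_n-x_*\|\le s_*-s_n$, where $\{s_n\}$ is a majorizing sequence with limit $s_*$.

That estimate assumes exact data. For iterates $\tilde x_n$ affected by errors of size $\delta$, one would like to improve it to

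$$\|\tilde x_n-x_*\|\le s_*-s_n+\omega(\delta).\tag{1.3}$$

Since solutions of (1.1) are generally not isolated, convergence of the perturbed iterates does not imply (1.3).

Earlier results suggest that $\omega(\delta)$ should be a power of $\delta$. For smooth generalized equations, Newton sequences depend Lipschitz continuously on the data under strong regularity [6]. Under metric regularity, the set of convergent Newton sequences has the Aubin property [1], but this does not concern the particular sequence selected by (1.2). For smooth cone inclusions, convergence from perturbed starting points and with inexact steps is proved in [8, 9].

In Hilbert space, a single projection depends on the convex set with Hölder exponent $1/2$ [3, 5]. It need not depend on the constraints in a Lipschitz way [4, 14]. We know of no earlier determination of $\omega$ for the whole iteration.

We show that no power of $\delta$ works in general, and we find the correct order. Under conditions $(A_1)$-$(A_4)$ of Section 4, Theorem 4.1 gives (1.3) with a negative power of $\ln(1/\delta)$, and Theorem 4.2 gives a matching example. Section 5 treats ordinary inequalities, arbitrary finite-dimensional cones and a $2\times2$ matrix inequality.

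The reason is that each step can take approximately the $p$-th root of the relative error, and $f_1$ can pass the enlarged error to the next step. Amplification by repeated roots is familiar from complexity theory, for example [7]. There the size of the problem grows with the number of roots. Here the problem is fixed, and the method supplies the roots.

## 2. Mathematical Background

Throughout, $B_1$ is uniformly convex of power type $p\ge2$. That is, for some $c_p>0$,

$$\Big\|\frac{x+y}{2}\Big\|^p+c_p\|x-y\|^p\le\frac{\|x\|^p+\|y\|^p}{2}\quad\text{for each }x,y\in B_1.\tag{2.1}$$

Hilbert spaces satisfy (2.1) with $p=2$. The spaces $\ell_p$ and $L^p$ satisfy it by Clarkson's inequality. It implies that every nonempty closed convex set has a unique element of least norm. We write $U(x,R)$ and $U[x,R]$ for open and closed balls.

**Definition 2.1.** An operator $A\in\mathcal L(B_1,B_2)$ is *$b$-regular* if, for each $y\in B_2$, the inclusion $y+Ad\in C$ has a solution with $\|d\|\le b\|y\|$. Its least-norm solution is denoted by $\mu(A,y)$.

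In the language of [2, 13], the convex process $Pd=Ad-C$ is onto and $\|P^{-1}\|\le b$. The next lemma is a version of the classical projection estimate [3, 5].

**Lemma 2.2.** *Let $A,\tilde A$ be $b$-regular, $d=\mu(A,y)$ and $\tilde d=\mu(\tilde A,\tilde y)$. Set*

$$R=\max\{\|d\|,\|\tilde d\|\},\qquad E=b(\|y-\tilde y\|+\|A-\tilde A\|R).$$

*Then, with $K_0$ depending only on $p$ and $c_p$,*

$$\|\tilde d\|\le\|d\|+b(\|y-\tilde y\|+\|A-\tilde A\|\,\|d\|),\tag{2.2}$$

$$\|d-\tilde d\|\le K_0\big(E+R^{1-1/p}E^{1/p}\big).\tag{2.3}$$

**Proof.** Since $C+C\subset C$, the vector $d+\mu(\tilde A,\tilde y-y+(\tilde A-A)d)$ is feasible for the second problem. This gives (2.2).

For (2.3), assume by symmetry that $\|d\|=R$. The same argument gives a vector $d'$, feasible for the first problem, with $\|d'-\tilde d\|\le E$. The midpoint of $d$ and $d'$ is feasible, so its norm is at least $R$. By (2.1),

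$$c_p\|d-d'\|^p\le\tfrac12\big((R+E)^p-R^p\big)\le\tfrac p2E(R+E)^{p-1}.$$

Taking roots and using the triangle inequality gives (2.3). $\square$

We also need a theorem of Klee [10].

**Lemma 2.3.** *A compact convex subset of a finite-dimensional space is a polytope if all its images under linear maps into the plane are polytopes.*

## 3. Algorithm

The sequence (1.2), started from $x_{-1},x_0$, is called the *exact run*. We compare it with the following sequences, called *$\delta$-runs*.

**Algorithm: Perturbed Newton-Secant-type method.**

**Step 1.** Take $\tilde x_{-1},\tilde x_0$ with $\|\tilde x_j-x_j\|\le\delta$ for $j=-1,0$. Take errors $e_n\in B_2$ with

$$\|e_0\|+\sum_{n\ge0}\|e_{n+1}-e_n\|\le\delta.$$

**Step 2.** For $n=0,1,2,\ldots$, set

$$\tilde x_{n+1}=\tilde x_n+\mu\big(A(\tilde x_{n-1},\tilde x_n),\,F(\tilde x_n)+e_n\big).$$

This covers changes of the starting points, a constant change of the right-hand side, and summable evaluation errors.

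All our examples reduce to one planar step. Give the plane, with points $(t,z)$, the $\ell_p$ norm. Write $z_+=\max\{z,0\}$, and fix $r,\varepsilon>0$ with $r+\varepsilon<1$.

A *profile* is a compact set $D\subset[-1,1]\times[0,\infty)$ containing $(0,0)$. The *$D$-step* sends $(t,z)$ to the nearest point $(t',z')$ satisfying

$$t'+\theta z'\ge rt+\eta\varepsilon z_+\quad\text{for each }(\eta,\theta)\in D.\tag{3.1}$$

Numbers $\eta_0,\theta_0,\eta_1,\theta_1$ are *admissible* for $D$ if

- $(\eta_1,\theta_1)\in D$, $0\le\eta_0<\eta_1$ and $\theta_0>0$;
- every $(\eta,\theta)\in D$ with $\eta>\eta_0$ has $\theta\ge\theta_0$.

**Remark 3.1.** Suppose that increasing $z'$ preserves feasibility, as in (3.1). Then the nearest feasible point has $z'\ge z$, since otherwise $(t',z)$ would be nearer.

**Lemma 3.2.** *Let $t<0$ and $z\ge0$. The $D$-step satisfies $rt\le t'\le rt+\varepsilon z$, and $z'=0$ if $z=0$. Moreover, for any admissible numbers,*

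$$z'\ge\min\Big\{(1-r)|t|\,\theta_0^{1/(p-1)},\ \frac{(\eta_1-\eta_0)\varepsilon z}{\theta_1}\Big\}.\tag{3.2}$$

**Proof.** Set $a=(1-r)|t|$, $w=\varepsilon z$ and

$$\Psi(\zeta)=\max_{(\eta,\theta)\in D}(\eta w-\theta\zeta).$$

This function is convex and nonnegative, and $\Psi(\zeta)\le w$ for $\zeta\ge0$. Condition (3.1) reads $t'-t\ge a+\Psi(z')$. Hence $t'=rt+\Psi(z')$, where $z'\ge z$ minimizes the strictly convex function

$$J(\zeta)=|\zeta-z|^p+(a+\Psi(\zeta))^p.$$

This gives the bounds on $t'$. If $z=0$, then $\Psi=0$ on $[0,\infty)$, so $z'=0$ and (3.2) holds.

Let $z>0$, and let $m$ be the minimum in (3.2). For $z<\zeta<m$, we have

$$\Psi(\zeta)\ge\eta_1w-\theta_1\zeta>\eta_0w.$$

Every maximizing pair therefore has $\eta>\eta_0$, and so $\theta\ge\theta_0$. For almost every such $\zeta$, it follows that $\Psi'(\zeta)\le-\theta_0$ and

$$J'(\zeta)\le p(\zeta^{p-1}-a^{p-1}\theta_0)<0.$$

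Thus $z'\ge m$. $\square$

**Lemma 3.3.** *Let $0<\beta\le1/2$ and let $D_0,D_1,\ldots$ be profiles. Consider a sequence $(t_n,z_n)$ starting at $(-1,\delta)$, $\delta\ge0$, with $z_n$ nondecreasing. Suppose that its $n$-th step is a $D_n$-step whenever*

$$0\le t_n+r^n\le z_n\le\beta r^n.\tag{3.3}$$

*If $\delta=0$, then $(t_n,z_n)=(-r^n,0)$ for each $n$. In general, $u_n=z_n/r^n$ satisfies*

$$u_{n+1}\ge\min\Big\{\beta,\ \frac{1-r}{2r}\theta_0^{1/(p-1)},\ \frac{(\eta_1-\eta_0)\varepsilon u_n}{r\theta_1}\Big\}\tag{3.4}$$

*for any numbers admissible for $D_n$.*

**Proof.** The sequence $u_n$ is nondecreasing, so (3.4) is clear if $u_n>\beta$.

Suppose that $u_n\le\beta$. Then (3.3) holds at index $0$. If it holds at an index $j<n$, then $t_j<0$, and Lemma 3.2 gives

$$0\le t_{j+1}+r^{j+1}\le r(t_j+r^j)+\varepsilon z_j\le z_j\le z_{j+1}.$$

By induction, (3.3) holds at index $n$. In particular, $t_n\le-r^n/2$, and (3.2) gives (3.4). The assertion for $\delta=0$ follows by induction from Lemma 3.2. $\square$

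## 4. Convergence and Stability

Let $\Omega\subset B_1$ be open and convex. Assume:

$(A_1)$ The operator $A(x,y)$ is $b$-regular for each $x,y\in\Omega$.

$(A_2)$ On $\Omega$, we have $A(x,x)=f'(x)$ and

$$\|A(x,y)-A(x',y')\|\le L(\|x-x'\|+\|y-y'\|).$$

$(A_3)$ The operator $f_1$ is $l$-Lipschitz on $\Omega$, and $bl\le q$ for some $q\in(0,1)$.

$(A_4)$ The exact run remains in $\Omega$ and converges to some $x_*\in\Omega$.

If $f'$ is Lipschitz, then $(A_2)$ holds for $A(x,y)=f'(y)$ and for the divided difference $\int_0^1f'(x+s(y-x))\,ds$. Methods that also use divided differences of a nondifferentiable $f_1$ are not covered. Condition $(A_4)$ is the conclusion of a semi-local theorem; see Application 5.1.

Define

$$\gamma(r)=\frac{\ln(1/r)}{\ln p}.$$

**Theorem 4.1.** *Assume (2.1) and $(A_1)$-$(A_4)$. Then $\|x_{n+1}-x_n\|=O(q^n)$.*

*Let $r\in(0,q]$ be any number with $\|x_{n+1}-x_n\|=O(r^n)$. There are $M,\delta_0>0$, depending on the problem, the exact run and $r$, such that every $\delta$-run with $0<\delta\le\delta_0$ is well defined in $\Omega$, converges, and satisfies*

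$$\sup_n\|\tilde x_n-x_n\|\le M\,(\ln(1/\delta))^{-\gamma(r)}.\tag{4.1}$$

**Proof.** Write $\rho_n=\|x_{n+1}-x_n\|$ and $\tilde\rho_n=\|\tilde x_{n+1}-\tilde x_n\|$. The letter $K$ denotes constants independent of $n$, $\delta$ and the $\delta$-run.

Suppose that $\tilde x_{n-1},\tilde x_n,\tilde x_{n+1}\in\Omega$. The vector

$$F(\tilde x_n)+e_n+A(\tilde x_{n-1},\tilde x_n)(\tilde x_{n+1}-\tilde x_n)$$

belongs to $C$. Integrating $f'$ along the step and using $(A_2)$ and $(A_3)$, we find that its distance from $F(\tilde x_{n+1})+e_{n+1}$ is at most

$$\big(l+L(\tilde\rho_{n-1}+\tilde\rho_n)\big)\tilde\rho_n+\|e_{n+1}-e_n\|.$$

Hence $(A_1)$ gives

$$\tilde\rho_{n+1}\le\big(q+bL(\tilde\rho_{n-1}+\tilde\rho_n)\big)\tilde\rho_n+b\|e_{n+1}-e_n\|.\tag{4.2}$$

Set $\bar q=(1+q)/2$, and apply (4.2) to the exact run. Since $\rho_n\to0$, eventually $\rho_{n+1}\le\bar q\rho_n$. Thus $\sum\rho_n<\infty$, and

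$$\rho_n\le\rho_0q^n\prod_{j\ge0}\Big(1+\frac{bL}{q}(\rho_{j-1}+\rho_j)\Big)=O(q^n).$$

*The initial iterates.* The set $\{x_n\}\cup\{x_*\}$ is compact. Choose $\tau\in(0,1)$ so that its closed $\tau$-neighbourhood lies in $\Omega$. The operator $F$ is Lipschitz on this bounded neighbourhood. Define

$$\Delta_n=\max\Big\{\delta,\ \max_{j\le n}\|\tilde x_j-x_j\|\Big\},\qquad v_n=\Delta_n/r^n.$$

In particular, $v_0=\delta$.

If $v_n\le\tau$, then $\tilde x_{n+1}$ is defined. The operators and the right-hand sides of the two $n$-th subproblems differ by at most $K\Delta_n$. By (2.2),

$$\tilde\rho_n\le\rho_n+K\Delta_n\le Kr^n.\tag{4.3}$$

By (2.3), $\Delta_{n+1}\le K(\Delta_n+r^{n(1-1/p)}\Delta_n^{1/p})$. Therefore, for a constant $K_1\ge2$,

$$v_{n+1}\le K_1v_n^{1/p}\quad\text{whenever }v_n\le\tau.$$

Let $N$ be the largest integer with $K_1^2\delta^{p^{-N}}\le\tau$. Then $N\to\infty$ as $\delta\to0$, so we may assume $N\ge2$. Since $p\ge2$, induction gives

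$$v_n\le K_1^2\delta^{p^{-n}}\le\tau\quad\text{for }0\le n\le N.$$

In particular, $\delta\le\Delta_N\le r^N$. The maximality of $N$ gives $p^{N+1}>\ln(1/\delta)/\ln(K_1^2/\tau)$. Hence

$$r^N=p^{-\gamma(r)N}\le K(\ln(1/\delta))^{-\gamma(r)}.\tag{4.4}$$

*The remaining iterates.* Set

$$S=\frac{\tilde\rho_{N-2}+\tilde\rho_{N-1}+b\delta}{1-\bar q}.$$

By (4.3), $S\le Kr^N$. Also, $\|\tilde x_N-x_*\|\le Kr^N$. For small $\delta$, we therefore have $U[\tilde x_N,S]\subset\Omega$ and $q+2bLS\le\bar q$.

We claim that $\sum_{j=N-1}^m\tilde\rho_j\le S$ for each $m\ge N-1$. This is clear for $m=N-1$. If it holds for $m$, then the iterates up to $\tilde x_{m+1}$ lie in $\Omega$. Summing (4.2) gives

$$\sum_{j=N-1}^{m+1}\tilde\rho_j\le\tilde\rho_{N-1}+\bar qS+b\delta\le S,$$

which completes the induction.

The $\delta$-run is thus well defined and convergent. For every $n$,

$$\|\tilde x_n-x_n\|\le\Delta_N+S+\sum_{j\ge N}\rho_j\le Kr^N.$$

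Now (4.1) follows from (4.4). $\square$

If $f$ is affine, $A=f'$ and $\Omega=B_1$, then $L=0$. In that case, (4.2) shows that $(A_4)$ follows from $(A_1)$ and $(A_3)$ for every starting point. When $x_{-1}$ plays no role, we write $x_*(x_0)$ for the limit.

Next, we show that the order in (4.1) is exact.

**Theorem 4.2.** *Let $p\ge2$ and $0<r<q<1$. Let $B_1$ be the plane with the $\ell_p$ norm. There are a cone $C\subset\mathbb R^3$, a linear $f$ and a piecewise linear $f_1$ satisfying $(A_1)$-$(A_4)$ on $B_1$, with $A=f'$, such that:*

1. *the exact run from $(-1,0)$ is $x_n=(-r^n,0)$;*
2. *for some $c>0$ and all sufficiently small $\delta>0$,*

$$\|x_*(-1,\delta)-x_*(-1,0)\|\ge c\,(\ln(1/\delta))^{-\gamma(r)}.\tag{4.5}$$

*In particular, $\gamma(q)$ is the largest exponent in (4.1) valid for all problems with the given $p$ and $q$.*

**Proof.** Set $\varepsilon=q-r$ and take the profile

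$$D=\{(0,0)\}\cup\{(\eta,e^{-1/\eta}):0<\eta\le1\}.$$

Give $B_2=\mathbb R^3$ the $\ell_1$ norm, and define

$$C=\{y: y_1+\theta y_2+\eta y_3\ge0\ \text{ for each }(\eta,\theta)\in D\},$$

$$f(t,z)=(t,z,0),\qquad f_1(t,z)=-(rt,\,0,\,\varepsilon z_+).$$

The vector $d=(\|y\|_1,0)$ solves $y+f'd\in C$. Thus we may take $b=1$ and $l=r+\varepsilon=q$.

Every step of (1.2) is a $D$-step. By Remark 3.1, Lemma 3.3 applies with $\beta=1/2$. This proves the first assertion.

Consider the run from $(-1,\delta)$, and suppose that $u_n\ge e^{-\lambda}$ with $\lambda\ge2$. Put $s=(1-1/p)\lambda\in[1,\lambda]$. The numbers

$$\eta_1=\frac1s,\qquad\theta_1=e^{-s},\qquad\eta_0=\frac1{s+1},\qquad\theta_0=e^{-s-1}$$

are admissible. By (3.4),

$$u_{n+1}\ge\min\Big\{\frac12,\ \frac{1-r}{2er}e^{-\lambda/p},\ \frac{\varepsilon}{2r\lambda^2}e^{-\lambda/p}\Big\}.$$

Consequently, there is $\lambda_*$, independent of $n$ and $\delta$, such that

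$$\lambda\ge\lambda_*\ \text{ and }\ u_n\ge e^{-\lambda}\quad\Longrightarrow\quad u_{n+1}\ge e^{-\lambda/p-3\ln\lambda}.\tag{4.6}$$

Define $\lambda_k=Q(p^k+p^{k/2})$ for $k\ge0$. If $Q\ge\lambda_*$ is large enough, then for every $k\ge1$,

$$\lambda_{k-1}-\frac{\lambda_k}{p}=Qp^{k/2}\big(p^{-1/2}-p^{-1}\big)\ge3\ln(2Qp^k)\ge3\ln\lambda_k.$$

By (4.6), $u_n\ge e^{-\lambda_k}$ then implies $u_{n+1}\ge e^{-\lambda_{k-1}}$.

Let $\delta<e^{-Q}$, and let $N\ge1$ be the least integer with $Qp^N\ge\ln(1/\delta)$. Then $u_0=\delta\ge e^{-\lambda_N}$, so $u_N\ge e^{-2Q}$. The sequence $z_n$ is nondecreasing, and hence its limit satisfies

$$z_*\ge e^{-2Q}r^N\ge e^{-2Q}\Big(\frac pQ\ln\frac1\delta\Big)^{-\gamma(r)}.$$

Since $x_*(-1,0)=0$, this proves (4.5). Finally, $\gamma(r)\to\gamma(q)$ as $r\uparrow q$, so no exponent larger than $\gamma(q)$ is valid for the whole class. $\square$

**Remark 4.3.** For this problem and starting point, determining the limit to within $2^{-m}$ takes on the order of $2^{m/\gamma(r)}$ digits of $x_0$. The lower bound applies to any procedure for computing $x_*(x_0)$, because (4.5) is a property of the limit map. The perturbed run still converges to a solution of (1.1). What is unstable is which solution it selects.

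**Remark 4.4.** With evaluation errors, the same loss occurs on an open set of starting points. In Theorem 4.2, the largest value of $\theta$ in $D$ is $\bar\theta=1/e$. Let

$$t_0<0,\qquad a=(1-r)|t_0|,\qquad 0<-z_0<a\bar\theta^{1/(p-1)}.$$

Take $e_0=(0,-\delta,0)$ and $e_n=0$ for $n\ge1$. The first step minimizes

$$|\zeta-z_0|^p+\big(a+\bar\theta(\delta-\zeta)_+\big)^p.$$

For small $\delta\ge0$, the one-sided derivatives show that the minimizer is $\zeta=\delta$. Thus $\tilde x_1=(rt_0,\delta)$. By positive homogeneity and (4.5), the limit moves by at least a constant times $(\ln(1/\delta))^{-\gamma(r)}$.

## 5. Specializations and Applications

**Application 5.1.** Take $A(x,y)=f'(y)$, as in [11] and [2, Section 5]. Suppose that $f'(x_0)$ is $b_0$-regular and that $f'$ and $f_1$ have Lipschitz constants $L_1,L_2>0$. Assume the strict Kantorovich-type conditions

$$b_0L_2<1,\qquad\|x_1-x_0\|\le t_1<\frac{(1-b_0L_2)^2}{2b_0L_1}.$$

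Let $t_*$ be the smaller root of $\frac12b_0L_1t^2-(1-b_0L_2)t+t_1$, and suppose that $U(x_0,R)$ lies in the domain for some $R>t_*$. By the cited results, the exact run converges in $U[x_0,t_*]$.

We may take $R<(1-b_0L_2)/(b_0L_1)$. Robinson's perturbation lemma [13] says that an operator within distance $\sigma<1/b_0$ of a $b_0$-regular one is $b_0/(1-b_0\sigma)$-regular. Hence $(A_1)$-$(A_4)$ hold on $U(x_0,R)$ with

$$q=\frac{b_0L_2}{1-b_0L_1R}<1.$$

Under (2.1), Theorem 4.1 therefore gives (1.3) with $\omega(\delta)=M(\ln(1/\delta))^{-\gamma(q)}$.

Next, we identify the cones for which Hölder dependence can fail when $f$ is affine.

**Theorem 5.2.** *Let $C$ be a closed convex cone in a finite-dimensional space $B_2$, and let $q\in(0,1)$. Consider problems with $B_1$ Euclidean, $f$ affine and $A=f'$, satisfying $(A_1)$ and $(A_3)$ on $B_1$.*

1. *If $C$ is polyhedral, then the limit map of each such problem is locally Hölder continuous, with an exponent depending on the problem.*
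2. *If $C$ is not polyhedral, then there are such a problem, a point $x_0$ and a unit vector $v$ for which*

$$\lim_{\delta\downarrow0}\ \delta^{-\alpha}\|x_*(x_0+\delta v)-x_*(x_0)\|=\infty\quad\text{for every }\alpha>0.$$

**Proof.** (1) Describe $C$ by finitely many linear inequalities. The vector $\mu(A,y)$ is the least-norm solution of the equations given by the active inequalities. It therefore agrees at each $y$ with one of finitely many linear maps. It is continuous by Lemma 2.2, so it is piecewise affine on every segment and hence Lipschitz.

Thus one step of the method is $\Lambda$-Lipschitz for some $\Lambda\ge1$. For starting points in a bounded set, (4.2) gives

$$\|x_*(x_0)-x_*(\tilde x_0)\|\le\Lambda^n\|x_0-\tilde x_0\|+Kq^n\quad\text{for each }n.$$

Balancing the two terms gives the Hölder exponent $\ln(1/q)/\ln(\Lambda/q)$.

(2) Let $V$ be the span of $C$, and let $y_0$ lie in the relative interior of $C$. The set

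$$\Xi=\{\xi\in V^*:\xi\ge0\text{ on }C,\ \xi(y_0)=1\}$$

is compact and convex, and $C=\{y\in V:\xi(y)\ge0\text{ for each }\xi\in\Xi\}$. Hence $\Xi$ is not a polytope. By Lemma 2.3, it has a planar image $D$ with infinitely many extreme points.

A sequence of distinct extreme points approaches some boundary point from one side along $\partial D$. Choose affine coordinates $(\eta,\theta)$ with that point as the origin and its tangent ray on that side as the positive $\eta$-axis. After choosing signs and scales, $D$ is a profile.

The set $D$ contains no point $(\eta,0)$ with $\eta>0$. Otherwise its boundary on that side would begin with a segment, whose interior contains no extreme points. By tangency, $D$ contains points with $\eta>0$ and $\eta/\theta$ arbitrarily large.

Since $\xi(y_0)=1$ on $\Xi$, affine functions on $\Xi$ are restrictions of linear ones. Thus there are $y_1,y_2\in V$ with

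$$D=\{(\xi(y_2),\xi(y_1)):\xi\in\Xi\}.$$

Let $W$ be a complement of $V$ in $B_2$. Equip $B_1=\mathbb R^2\times W$ with a product Euclidean norm, and set

$$f(t,z,w)=ty_0+zy_1+w,\qquad f_1(t,z,w)=-rty_0-\varepsilon z_+y_2.$$

As $y_0$ is relatively interior, $f'$ is $b$-regular for some $b$. Fix $r,\varepsilon>0$ so small that $r+\varepsilon<1$ and $(A_3)$ holds. The run from $(-1,\delta,0)$ keeps $w=0$ and consists of $D$-steps.

Let $\Lambda>1$ be arbitrary. Choose $(\eta_1,\theta_1)\in D$ with $\eta_1>0$ and $\varepsilon\eta_1/(2r\theta_1)\ge\Lambda$. Set

$$\eta_0=\eta_1/2,\qquad\theta_0=\min\{\theta:(\eta,\theta)\in D,\ \eta\ge\eta_0\}>0.$$

Lemma 3.3 gives $u_{n+1}\ge\min\{c_\Lambda,\Lambda u_n\}$, with $c_\Lambda\in(0,1/2]$ independent of $\delta$. For $0<\delta<1$ and $N=\lceil\ln(1/\delta)/\ln\Lambda\rceil$, we obtain $u_N\ge c_\Lambda$. Therefore

$$z_*\ge c_\Lambda r\,\delta^{\ln(1/r)/\ln\Lambda}.$$

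The limit for $\delta=0$ is the origin. Since $\Lambda$ is arbitrary, the assertion follows. $\square$

Polyhedrality no longer helps when $f$ is nonlinear. The exponent of Theorem 4.1 is then optimal already for three inequalities.

**Theorem 5.3.** *Let $q\in(0,1)$ and $\gamma'>\log_2(1/q)$. There is a problem in the Euclidean plane with $C=\mathbb R^3_+$, $A(x,y)=f'(y)$ and $x_0=(-1,0)$ that satisfies $(A_1)$-$(A_4)$ and*

$$\limsup_{\delta\downarrow0}\ (\ln(1/\delta))^{\gamma'}\,\|x_*(-1,\delta)-x_*(-1,0)\|=\infty.$$

**Proof.** Choose $r\in(0,q)$ and $\sigma>0$ with $(1+\sigma)\log_2(1/r)<\gamma'$. Set

$$\varepsilon=\frac{q-r}{2},\qquad\beta=\frac{1-r}{4},\qquad c=\min\Big\{\beta,\frac\varepsilon2\Big\}.$$

Let $\kappa\in(0,c)$ be a small number, to be fixed below. Put $N_0=0$ and $N_k=k!$ for $k\ge1$, and define

$$h_n=c\,(\kappa r^{N_k})^{2^{N_k-1-n}}\quad\text{for }N_{k-1}\le n<N_k.$$

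Then $0<h_n\le\kappa r^n$. Within each of these blocks of indices, $h_{n+1}^2=ch_n$.

Take a smooth function $\chi\ge0$, supported in $(-2\beta,2\beta)$ and equal to $1$ on $[-\beta,\beta]$. Take a smooth nondecreasing function $\psi$ with $\psi(s)=s$ on $[-1,1]$ and $\psi'=0$ outside $[-2,2]$. Define

$$H(t,z)=\sum_{n\ge0}h_nr^n\,\chi\Big(\frac{t+r^n}{r^n}\Big)\,\psi\Big(\frac z{r^n}\Big).$$

The summands have disjoint supports, since $r(1+2\beta)\le1-2\beta$. The $n$-th summand has gradient $O(h_n)$ and Hessian $O(h_n/r^n)$. The series therefore converges in $C^1$, and $H'$ is Lipschitz. Moreover, $\partial_zH\ge0$ and $|\partial_tH|\le c_0\kappa$, with $c_0$ independent of $\kappa$.

Give $\mathbb R^3$ the maximum norm, and set

$$f(t,z)=\big(t,\ t+H(t,z),\ t+\kappa z\big),$$

$$f_1(t,z)=-\big(rt,\ rt+\tfrac12\varepsilon z_+,\ rt+\varepsilon z_+\big).$$

We may take $l=r+\varepsilon<q$. If $c_0\kappa<1$, then steps in the $t$-direction show that $f'(x)$ is $b$-regular everywhere, with $b=(1-c_0\kappa)^{-1}$. Fix $\kappa$ so small that

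$$c_0\kappa<1,\qquad bl\le q,\qquad(c/\kappa)^\sigma r\ge1.$$

Then $(A_1)$-$(A_3)$ hold on the plane.

Consider the run from $(-1,\delta)$. Since $\partial_zf\ge0$, Remark 3.1 shows that $z_n$ is nondecreasing. At a point satisfying (3.3), the linearization of $H$ is $(t',z')\mapsto h_nz'$. The step is then a $D_n$-step, where

$$D_n=\{(0,0),\ (\tfrac12,h_n),\ (1,\kappa)\}.$$

So Lemma 3.3 applies. In particular, the exact run is $(-r^n,0)$, and $(A_4)$ holds. By Theorem 4.1, the run from $(-1,\delta)$ converges for small $\delta$.

Use (3.4) with $(\eta_0,\eta_1)=(0,\frac12)$ and $\theta_0=\theta_1=h_n$. Use it also with $(\eta_0,\eta_1)=(\frac12,1)$ and $\theta_0=\theta_1=\kappa$. We get

$$u_{n+1}\ge c\min\{h_n,\ u_n/h_n\},\tag{5.1}$$

$$u_{n+1}\ge c\min\{\kappa,\ u_n/\kappa\}.\tag{5.2}$$

For large $k$, take $\delta=\delta_k:=h_{N_{k-1}}^2$. Since $u_n$ is nondecreasing, $u_{N_{k-1}}\ge\delta_k$. By (5.1) and induction, $u_n\ge h_n^2$ throughout the $k$-th block. Hence

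$$u_{N_k}\ge ch_{N_k-1}=c^2\kappa r^{N_k}.$$

With $m=\lceil\sigma N_k\rceil$, estimate (5.2) gives

$$u_{N_k+m}\ge\min\{c\kappa,\ (c/\kappa)^mu_{N_k}\}\ge c^2\kappa.$$

Thus $z_*\ge c^2\kappa\,r^{(1+\sigma)N_k+1}$. On the other hand,

$$\ln(1/\delta_k)\ge2^{N_k-N_{k-1}}\ln(1/\kappa)\ge2^{(1-1/k)N_k}.$$

By the choice of $r$ and $\sigma$, the product $z_*(\ln(1/\delta_k))^{\gamma'}$ tends to infinity with $k$. $\square$

**Application 5.4.** Let $B_1$ be the Euclidean plane. Let $B_2$ be the space of symmetric $2\times2$ matrices with the spectral norm, and let $C$ be the positive semidefinite cone. Take $A=f'$ and

$$f(t,z)=\begin{pmatrix}t&0\\0&t+2z\end{pmatrix},\qquad f_1(t,z)=-\begin{pmatrix}t/2&z_+/4\\z_+/4&t/2\end{pmatrix}.$$

We may take $b=1$ and $l=3/4$, so the method converges from every starting point.

Test the linearized inclusion against the positive semidefinite matrices of trace one, written as

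$$\begin{pmatrix}1-\theta/2&\eta/2\\\eta/2&\theta/2\end{pmatrix}.$$

This gives (3.1) with $r=1/2$, $\varepsilon=1/4$ and the disc $D=\{\eta^2\le\theta(2-\theta)\}$. For $0<u\le1/256$, the numbers

$$\eta_1=(4u)^{1/3},\qquad\theta_1=\eta_1^2,\qquad\eta_0=\eta_1/2,\qquad\theta_0=\eta_1^2/8$$

are admissible. By (3.4), $u_n\ge u$ implies $256u_{n+1}\ge(256u)^{2/3}$. Therefore, for $0<\delta\le1/256$ and each $n$,

$$\|x_*(-1,\delta)-x_*(-1,0)\|\ge2^{-n-8}(256\delta)^{(2/3)^n}.$$

Taking $n=18$, we see that a change of $10^{-1000}$ in the starting point moves the limit by more than $3\cdot10^{-9}$.

## References

[1] F. J. Aragón Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy and V. M. Veliov, Metric regularity of Newton's iteration, SIAM Journal on Control and Optimization 49(2) (2011), 339-362.

[2] I. K. Argyros, J. A. John and J. Jayaraman, Non differentiable inexact Newton-Secant-type method for generalized equations, Advances and Applications in Mathematical Sciences 23(7) (2024), 641-652.

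[3] H. Attouch and R. J.-B. Wets, Quantitative stability of variational systems II. A framework for nonlinear conditioning, SIAM Journal on Optimization 3 (1993), 359-381.

[4] J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York (2000).

[5] J. W. Daniel, The continuity of metric projections as functions of the data, Journal of Approximation Theory 12 (1974), 234-239.

[6] A. L. Dontchev and R. T. Rockafellar, Newton's method for generalized equations: a sequential implicit function theorem, Mathematical Programming 123(1) (2010), 139-159.

[7] K. Etessami and M. Yannakakis, On the complexity of Nash equilibria and other fixed points, SIAM Journal on Computing 39 (2010), 2531-2597.

[8] O. P. Ferreira, A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition, arXiv:1403.2462 (2014).

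[9] O. P. Ferreira and G. N. Silva, Inexact Newton's method to nonlinear functions with values in a cone, arXiv:1510.01947 (2015).

[10] V. Klee, Some characterizations of convex polyhedra, Acta Mathematica 102 (1959), 79-107.

[11] A. Piétrus, Non differentiable perturbed Newton's method for functions with values in a cone, Investigación Operacional 35(1) (2014).

[12] S. M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numerische Mathematik 19(4) (1972), 341-347.

[13] S. M. Robinson, Normed convex processes, Transactions of the American Mathematical Society 174 (1972), 127-140.

[14] S. M. Robinson, Generalized equations and their solutions, Part II: Applications to nonlinear programming, Mathematical Programming Study 19 (1982), 200-221.
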